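\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\csection}[1]{\begin{center}\refstepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\refstepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\asection}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\mR}{\mathbb R}
\newcommand{\mA}{\mathcal A}
\newcommand{\mS}{\mathcal S}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large Estimating a Spatial Autoregression on an Unobserved Undirected Network from the Responses Along One Random Walk}
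\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Estimating the parameter $\rho$ of a spatial autoregressive model from one cross-section has required the network, or at least a sampled part of it. We show that on an undirected network the responses met along a single simple random walk are enough. The estimator solves $\wh\gamma_1-2r\wh\gamma_2+r^2\wh\gamma_3=0$, where $\wh\gamma_k$ is the lag-$k$ autocovariance of the recorded sequence. It uses no adjacency matrix, degrees or node labels. Assume that $|\rho|$ is bounded away from one and that the errors are independent, with bounded densities and fourth moments. We prove a finite-sample error bound for every connected undirected network and every starting node, with no condition on mixing, on degrees or on the boundary of the sample. If the network has $N$ nodes, average degree $\bar d$ and a fixed absolute spectral gap, then $n\ge\log^2N$ steps give an error of order at most $\bar d/\sqrt n+(\bar d/N)^{1/2}$. If moreover eighth moments are bounded and $\bar d^2+\log^2N\ll n\ll N\bar d$, the same sequence yields asymptotically exact confidence intervals. Over connected $d$-regular networks with a uniform start, the estimator attains the minimax rate $\min\{1,(d^2/n)^{1/4}+(d/N)^{1/2}\}$, and revealing the whole network does not improve this rate. A similar upper bound holds with bounded covariates. On directed networks one walk is not enough, but for $\rho\ge0$ one extra referral per step restores a bound of the same kind.
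\end{abstract}

\noindent{\bf KEY WORDS:} Large-scale Networks; Minimax Rate; Network Sampling; Random Walk; Spatial Autoregressive Model

\csection{INTRODUCTION}

In many studies of a large network, the outcomes of individuals are easier to obtain than the ties between them. An online platform may let a visitor move from a user to one of her friends without releasing its graph. In a referral survey, each respondent hands the questionnaire to an acquaintance, and the investigator never sees the other acquaintances. A random walk is the usual mathematical model of such data (Goel and Salganik, 2009; Rohe, 2019).

A basic question is how strongly the outcome of a node depends on those of its neighbors. The spatial autoregressive (SAR) model measures this by one parameter $\rho$. It is usually estimated by the quasi-maximum likelihood estimator (QMLE; Lee, 2004) or by the method of moments (Kelejian and Prucha, 1999; Lee, 2007). Both take the whole network as input.

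When only a sample is available, one can fit the model to the sampled subnetwork. Chen, Chen and Xiao (2013) found that this can be badly biased. Li, Wang, Lan and Wang (2023), whose work is our starting point, gave conditions under which the subnetwork QMLE is $\sqrt n$-consistent and asymptotically normal, and included random walks among the samplers that they examined. Their method needs all edges among the $n$ sampled nodes and the true degrees of these nodes. Their theory needs bounded in-degrees, and the squared weights of the edges crossing the boundary of the sample must sum to $o(\sqrt n)$. They report that the boundary condition fails on both of their real networks. On a bounded-degree expander it fails for every sample of at most half of the nodes.

Other methods for sampled SAR data also rely on observed edges. Kelejian and Prucha (2010) use instruments, Zhou et al.\ (2017) expand the likelihood around $\rho=0$, and Huang et al.\ (2019) collect the neighborhoods of the sampled nodes. Work on unobserved links replaces them by other information: many independent groups with covariates (Lewbel, Qu and Tang, 2023), a panel (de Paula, Rasul and Souza, 2025), or an estimated model of link formation (Boucher and Houndetoungan, 2025). Yauck (2022) shows that exogenous peer effects can be unidentified when the links leaving the sample are missing. Li and Lunde (2026) obtain network-free inference for the mean of a SAR outcome. We know of no earlier estimator of $\rho$ that uses only the responses along one referral chain.

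We give such an estimator for undirected networks. It is a function of three autocovariances, so it takes $O(n)$ operations and constant memory. Our results assume $|\rho|$ bounded away from one and independent, possibly heteroskedastic errors with bounded densities and fourth moments. Theorem 1 bounds the error on every connected undirected network, from every seed. With bounded degrees, for example, the estimator is consistent once $N\to\infty$ and $n/\log N\to\infty$, even if the walk needs $N^2$ steps to mix. On expanders the bound depends on the degrees only through their average, so superstars are allowed. Theorem 2 gives confidence intervals on expanders, under eight moments and for a range of walk lengths. Theorem 3 adds bounded covariates. Theorem 4 shows that directed networks require more than one walk's responses, and that a second referral helps when $\rho\ge0$. Theorem 5 shows that our rates are optimal in three settings with regular networks, even among estimators that know the whole network.

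Several ingredients are known. Quadratic moments with a zero diagonal are standard (Kelejian and Prucha, 1999; Lin and Lee, 2010), as is solving them for a root (Jin and Lee, 2012). Peel, Delvenne and Lambiotte (2018) read assortativity as an autocorrelation along a random walk, and Micali and Zhu (2016) recover local structure from repeated anonymous walks. Our proof uses the forward--backward martingale decomposition of Lyons and Zheng (1988), and an entropy increment argument in the spirit of Benjamini et al.\ (2015). Together these show that $W$ is approximately self-adjoint along a single trajectory, long before the trajectory is representative of the network. That fact gives both the moment condition and the monotonicity needed to solve it.

Section 2 presents the estimator and its theory. Section 3 studies optimality, and Section 4 concludes. All proofs are in the Appendix.

\csection{THE METHODOLOGY}

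\csubsection{The Random Walk Estimator}

Let $A=(a_{ij})\in\{0,1\}^{N\times N}$ be an adjacency matrix with zero diagonal and $N\ge3$. Write $d_i=\sum_ja_{ij}>0$ and $W=(w_{ij})$ with $w_{ij}=a_{ij}/d_i$. The response vector $Y\in\mR^N$ follows the SAR model
\begin{equation}\label{sar}
Y=\rho WY+\eps .
\end{equation}
For an undirected network, let $m$ be the number of edges, $\bar d=2m/N$ the average degree, and $\pi_i=d_i/(2m)$. Then $\pi_iw_{ij}=\pi_jw_{ji}$.

A walk starts at a seed $X_1$, and $X_{t+1}$ is a uniformly chosen neighbor of $X_t$. Nodes may be revisited. The analyst receives only the numbers $Z_t=Y(X_t)$ for $1\le t\le n+3$. Here and below, $f(i)$ denotes the $i$th entry of a vector $f$. Define
\begin{equation}\label{quad}
\wh\gamma_k=\frac1n\sum_{t=1}^nZ_tZ_{t+k},\qquad q(r)=\wh\gamma_1-2r\wh\gamma_2+r^2\wh\gamma_3 .
\end{equation}
The estimator $\wh\rho$ is the smallest minimizer of $|q(r)|$ over $[-1,1]$. In the typical case $q(1)<0<q(-1)$, it equals
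\[
\wh\rho=\frac{\wh\gamma_1}{\wh\gamma_2+(\wh\gamma_2^2-\wh\gamma_1\wh\gamma_3)^{1/2}} .
\]

To motivate this, note that up to end effects $q(r)$ is the average of
\[
(Z_t-rZ_{t-1})(Z_{t+1}-rZ_{t+2}).
\]
Suppose that the walk is stationary, and condition on $Y$ and $(X_t,X_{t+1})=(i,j)$. Then $X_{t+2}$ is a random neighbor of $j$. By reversibility, $X_{t-1}$ is an independent random neighbor of $i$. At $r=\rho$ the product therefore has conditional mean $\eps_i\eps_j$, whose expectation is zero.

\csubsection{The Asymptotic Theory}

We use the following conditions, where $\bar\rho\in(0,1)$ and $\kappa<\infty$ are fixed.
\begin{itemize}
\item[(A1)] {\sc (Model)} We have $|\rho|\le\bar\rho$. The errors $\eps_i$ are independent with mean zero, $E\eps_i^4\le\kappa$, and densities bounded by $\kappa$.
\item[(A2)] {\sc (Sampling)} The sequence $(X_t)$ is a Markov chain with transition matrix $W$, independent of $\eps$. The law of the seed is arbitrary.
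\item[(A3)] {\sc (Network)} The network is undirected and connected.
\end{itemize}
Condition (A1) does not require identically distributed errors. Condition (A2) allows a fixed seed, but not referrals that depend on the responses. Condition (A3) places no bound on the column sums of $W$; see Pesaran and Yang (2021) for the role of such bounds when the whole network is observed.

The error is governed by three quantities. The first two are
\[
H_n=\sum_{t=1}^n\frac1{d_{X_t}},\qquad
Q_n=\#\big\{(s,t):1\le s,t\le n,\ \{X_s,X_{s+1}\}=\{X_t,X_{t+1}\}\big\}.
\]
Here $H_n$ measures the signal collected, and $Q_n\ge n$ grows when the walk reuses edges. The third measures the effect of the seed. Let $K_t$ be the Kullback--Leibler divergence of the law of $X_t$ from $\pi$. It is nonincreasing in $t$, and $K_1\le\log(2m)\le2\log N$. Put
\begin{equation}\label{theta}
\Theta_n=\sum_{t=1}^n(K_t-K_{t+1})^{1/2}\le(nK_1)^{1/2}\le(2n\log N)^{1/2}.
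\end{equation}
If the seed is drawn from $\pi$, then $\Theta_n=0$.

\begin{theorem}\label{T1}
Assume (A1)--(A3). For every $\alpha\in(0,1)$ there is a constant $C=C(\alpha,\bar\rho,\kappa)$ such that, for each $n\ge1$, with probability at least $1-\alpha$,
\[
|\wh\rho-\rho|\le C\,\frac{Q_n^{1/2}+\Theta_n}{H_n}.
\]
\end{theorem}

The constant depends on neither the network nor the seed. To obtain explicit rates, let $d_{\min}$ and $d_{\max}$ be the extreme degrees. For fixed $\lambda\in(0,1)$, call the network a \emph{$\lambda$-expander} if (A3) holds and all eigenvalues of $W$ other than the largest lie in $[-\lambda,\lambda]$.

\begin{corollary}\label{C1}
Assume (A1)--(A3). Each bound below holds with probability at least $1-\alpha$, where $C$ depends only on $\alpha,\bar\rho,\kappa$ and, in (c), on $\lambda$.
\begin{itemize}
\item[(a)] For every seed,
$|\wh\rho-\rho|\le Cd_{\max}\{(\log N/n)^{1/2}+(d_{\min}^2n)^{-1/4}+m^{-1/2}\}$.
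\item[(b)] If the network is $d$-regular, and either the seed is uniform or $n\ge d^2\log^2N$, then
$|\wh\rho-\rho|\le C\{(d^2/n)^{1/4}+(d/N)^{1/2}\}$.
\item[(c)] If the network is a $\lambda$-expander, and either $X_1\sim\pi$ or $n\ge\log^2N$, then
$|\wh\rho-\rho|\le C\{\bar d/\sqrt n+(\bar d/N)^{1/2}\}$.
\end{itemize}
\end{corollary}

Both results are proved in Appendix A.2. By (c), the estimator is $\sqrt n$-consistent on expanders of bounded average degree for $\log^2N\le n\le N$. For comparison, let $\mS$ be a set of at most $N/2$ nodes in a $d$-regular $\lambda$-expander. Then $\sum_{i\in\mS,j\notin\mS}w_{ij}^2\ge(1-\lambda)|\mS|/(2d)$. The boundary condition of Li et al.\ (2023) thus forces $|\mS|=o(d^2)$ on these networks.

Confidence intervals can be computed from the same sequence by batching (Glynn and Iglehart, 1990). Fix an integer $B\ge2$ dividing $n$, and split $\{1,\dots,n\}$ into $B$ consecutive blocks of equal length. Let $\wh\rho_b$ be the estimator obtained by averaging over the $b$th block in \eqref{quad}. Put
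\[
\wh{\rm SE}^2=\frac1{B(B-1)}\sum_{b=1}^B\Big(\wh\rho_b-\frac1B\sum_{c=1}^B\wh\rho_c\Big)^2 .
\]

\begin{theorem}\label{T2}
Consider a sequence of $\lambda$-expanders with $\lambda$ and $\rho$ fixed. Assume (A1), (A2) and $E\eps_i^8\le\kappa$. Suppose that $(\bar d^2+\log^2N)/n\to0$ and $n/m\to0$. Then there is a function $\tau$ of $(W,Y,\rho)$, with $\tau=O_p(\bar d)$, such that
\[
\sqrt n(\wh\rho-\rho)/\tau\to_dN(0,1),\qquad(\wh\rho-\rho)/\wh{\rm SE}\to_dt_{B-1}.
\]
If \eqref{sar} also has an intercept and the $Z_t$ are centered at their sample mean, the same conclusions hold provided that $\sqrt n\,\pi^\top\pi\to0$.
\end{theorem}

The proof is in Appendix A.3. With superstars the scale $\tau$ may remain random in the limit. It is common to all blocks, so it cancels from the $t$-statistic.

\csubsection{Covariates and Directed Networks}

The next two results involve repeated nodes. Let
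\[
P_n=\#\{(s,t):1\le s,t\le n+1,\ X_s=X_t\}.
\]
On an undirected network $Q_n/2\le P_n\le2d_{\max}Q_n$, so the two counts have the same order when degrees are bounded.

Consider first the model with covariates and contextual effects,
\begin{equation}\label{cov}
Y=\rho WY+V\beta_1+WV\beta_2+\eps .
\end{equation}
The matrix $V\in\mR^{N\times p}$ is nonrandom and may contain a constant column. The analyst also records $v_t\in\mR^p$, the row of $V$ at $X_t$, and observes $J=\lceil\log n/\log(1/\bar\rho)\rceil$ further steps. For $\theta=(r,b_1,b_2)$, define
\begin{gather*}
e_t^\pm=Z_t-rZ_{t\pm1}-b_1^\top v_t-b_2^\top v_{t\pm1},\\
\Phi(\theta)=\Big|\sum_{t=1}^ne^-_{t+1}e^+_{t+2}\Big|+\sum_{j=0}^J\bar\rho^{\,j}\Big\|\sum_{t=1}^nv_te^+_{t+j}\Big\|_1 .
\end{gather*}
The second term is a walk version of the instruments $W^jV$ of Bramoull\'e, Djebbari and Fortin (2009). Let $\wh\rho_V$ be the first coordinate of a minimizer of $\Phi$ over $[-1,1]\times[-\kappa,\kappa]^{2p}$.

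\begin{theorem}\label{T3}
Assume model \eqref{cov} and (A1)--(A3), and let all entries of $V,\beta_1,\beta_2$ lie in $[-\kappa,\kappa]$. With probability at least $1-\alpha$,
\[
|\wh\rho_V-\rho|\le C(\alpha,\bar\rho,\kappa,p)\,\frac{P_n^{1/2}+\Theta_n}{H_n}.
\]
\end{theorem}

The proof is in Appendix A.4. No rank condition is needed, and the instruments may be irrelevant.

On a directed network, the previous node of the walk is no longer a random followee of the current one. A second referral can take its place. Given the walk and $\eps$, draw a uniform followee $X_t'$ of each $X_t$ independently, and record $Z_t'=Y(X_t')$. Let
\[
\wt q(r)=\frac1n\sum_{t=1}^n(Z_t-rZ_t')(Z_{t+1}-rZ_{t+1}').
\]
Minimize $|\wt q|$ over the set where its derivative is nonpositive, and truncate the minimizer to $[-1,1]$. Call the result $\wt\rho$, with $\wt\rho=0$ if that set is empty.

\begin{theorem}\label{T4}
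(a) Fix $n$ and any estimator based on $Z_1,\dots,Z_{n+3}$ alone. There are a strongly connected directed network with in- and out-degrees at most $2$, identically distributed normal errors with variance in $[1,3/2]$, and $\rho\in\{\bar\rho/2,\bar\rho\}$, for which its error is at least $\bar\rho/4$ with probability at least $1/3$.

(b) Assume model \eqref{sar}, (A1), (A2) and $\rho\ge0$. On every directed network, with probability at least $1-\alpha$, we have $|\wt\rho-\rho|\le C(\alpha,\bar\rho,\kappa)P_n^{1/2}/H_n$.
\end{theorem}

The proof is in Appendix A.5.

\csection{OPTIMALITY STUDIES}

\csubsection{Setup and Performance Measure}

We compare $\wh\rho$ with estimators that know much more. Take model \eqref{sar} with standard normal errors and sampling as in (A2). An \emph{oracle estimator} may use the whole matrix $W$, the nodes $X_1,\dots,X_{n+3}$, their responses and the error law. Call an error $\delta$ \emph{unavoidable} if every $\rho_0\in[-\bar\rho,\bar\rho]$ has a partner $\rho_1$ in the same interval with the following property: each oracle estimator errs by at least $\delta$ with probability at least $1/3$ under $\rho_0$ or under $\rho_1$. Write $g_n(i)=\sum_{u=0}^{n-1}(W^u)_{ii}$.

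\begin{theorem}\label{T5}
Let $d\ge2$. There is $c>0$, depending only on $\bar\rho$ and, in (b), on $\lambda$, such that the following hold.
\begin{itemize}
\item[(a)] For every $N>d$ with $Nd$ even, there is a connected $d$-regular network on $N$ nodes on which
\[
c\min\{1,(d^2/n)^{1/4}+(d/N)^{1/2}\}
\]
is unavoidable, both for a uniform seed and for some fixed seed.
\item[(b)] On every $d$-regular $\lambda$-expander, for every seed and $n\le N/d$, the error $c\min\{1,d/\sqrt n\}$ is unavoidable.
\item[(c)] On every connected undirected vertex-transitive network of degree $d$, the error $c\min\{1,(dg_n/n)^{1/2}\}$ is unavoidable, where $g_n$ is the common value of $g_n(i)$.
\end{itemize}
\end{theorem}

The proof is in Appendix A.6.

\csubsection{Three Classes of Networks}

{\it Regular networks.} Part (a) matches Corollary \ref{C1}(b). Thus $\wh\rho$ is minimax rate optimal over connected $d$-regular networks with a uniform seed. The same holds for the worst seed when $n\ge d^2\log^2N$. With a uniform seed, uniformly consistent estimation is possible exactly when $n/d^2\to\infty$ and $N/d\to\infty$, whether or not the network is known. The hardest network is a ring of tight communities.

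{\it Expanders.} Part (b) matches Corollary \ref{C1}(c). On each regular $\lambda$-expander with $\log^2N\le n\le N/d$, knowing the network improves on $\wh\rho$ by at most a constant factor.

{\it Lattices.} On a vertex-transitive network of bounded degree with a uniform seed, Theorem \ref{T1} and Lemma \ref{L3} give an error of order $(g_n/n)^{1/2}$. This matches part (c). On tori with side longer than $n$, the optimal rate is therefore $n^{-1/4}$ in dimension one, $(\log n/n)^{1/2}$ in dimension two, and $n^{-1/2}$ in each fixed higher dimension.

\csection{CONCLUDING REMARKS}

On an undirected network, the order in which a random walk meets the responses carries enough information to estimate the SAR parameter. The sample may have a large boundary, and its subnetwork and degrees need not be collected. In the three settings of Section 3, collecting them would not improve the rate.

Some questions remain. First, the walk must be allowed to revisit nodes, so surveys conducted without replacement are not covered. Second, our lower bounds concern regular networks and rates. Reported degrees might improve the constants, or the rate on very irregular networks. Third, the confidence intervals require a spectral gap, although the error bound does not. Finally, this paper is theoretical, and we have not assessed the estimator numerically.

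\begin{center}{\bf\large REFERENCES}\end{center}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aldous, D. and Fill, J. A. (2002), {\it Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph.
\item Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015), ``Disorder, entropy and harmonic functions,'' {\it Annals of Probability}, 43, 2332--2373.
\item Boucher, V. and Houndetoungan, A. (2025), ``Estimating peer effects using partial network data,'' arXiv:2509.08145.
\item Bramoull\'e, Y., Djebbari, H. and Fortin, B. (2009), ``Identification of peer effects through social networks,'' {\it Journal of Econometrics}, 150, 41--55.
\item Chen, X., Chen, Y. and Xiao, P. (2013), ``The impact of sampling and network topology on the estimation of social intercorrelations,'' {\it Journal of Marketing Research}, 50, 95--110.
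\item de Paula, \'A., Rasul, I. and Souza, P. (2025), ``Identifying network ties from panel data: theory and an application to tax competition,'' {\it Review of Economic Studies}, 92.
\item Erd\H{o}s, P. and Sachs, H. (1963), ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' {\it Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg}, 12, 251--257.
\item Glynn, P. W. and Iglehart, D. L. (1990), ``Simulation output analysis using standardized time series,'' {\it Mathematics of Operations Research}, 15, 1--16.
\item Goel, S. and Salganik, M. J. (2009), ``Respondent-driven sampling as Markov chain Monte Carlo,'' {\it Statistics in Medicine}, 28, 2202--2229.
\item Huang, D., Lan, W., Zhang, H. H. and Wang, H. (2019), ``Least squares estimation of spatial autoregressive models for large-scale social networks,'' {\it Electronic Journal of Statistics}, 13, 1135--1165.
\item Jin, F. and Lee, L.-F. (2012), ``Approximated likelihood and root estimators for spatial interaction in spatial autoregressive models,'' {\it Regional Science and Urban Economics}, 42, 446--458.
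\item Kelejian, H. H. and Prucha, I. R. (1999), ``A generalized moments estimator for the autoregressive parameter in a spatial model,'' {\it International Economic Review}, 40, 509--533.
\item Kelejian, H. H. and Prucha, I. R. (2010), ``Spatial models with spatially lagged dependent variables and incomplete data,'' {\it Journal of Geographical Systems}, 12, 241--257.
\item Lee, L.-F. (2004), ``Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models,'' {\it Econometrica}, 72, 1899--1925.
\item Lee, L.-F. (2007), ``GMM and 2SLS estimation of mixed regressive, spatial autoregressive models,'' {\it Journal of Econometrics}, 137, 489--514.
\item Lewbel, A., Qu, X. and Tang, X. (2023), ``Social networks with unobserved links,'' {\it Journal of Political Economy}, 131, 898--946.
\item Li, W. and Lunde, R. (2026), ``Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons,'' arXiv:2610.40630.
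\item Li, X., Wang, F., Lan, W. and Wang, H. (2023), ``Subnetwork estimation for spatial autoregressive models in large-scale networks,'' arXiv:2306.04093.
\item Lin, X. and Lee, L.-F. (2010), ``GMM estimation of spatial autoregressive models with unknown heteroskedasticity,'' {\it Journal of Econometrics}, 157, 34--52.
\item Lyons, T. J. and Zheng, W. (1988), ``A crossing estimate for the canonical process on a Dirichlet space and a tightness result,'' {\it Ast\'erisque}, 157--158, 249--271.
\item McLeish, D. L. (1974), ``Dependent central limit theorems and invariance principles,'' {\it Annals of Probability}, 2, 620--628.
\item Micali, S. and Zhu, Z. A. (2016), ``Reconstructing Markov processes from independent and anonymous experiments,'' {\it Discrete Applied Mathematics}, 200, 108--122.
\item Peel, L., Delvenne, J.-C. and Lambiotte, R. (2018), ``Multiscale mixing patterns in networks,'' {\it Proceedings of the National Academy of Sciences}, 115, 4057--4062.
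\item Pesaran, M. H. and Yang, C. F. (2021), ``Estimation and inference in spatial models with dominant units,'' {\it Journal of Econometrics}, 221, 591--615.
\item Rohe, K. (2019), ``A critical threshold for design effects in network sampling,'' {\it Annals of Statistics}, 47, 556--582.
\item Rudelson, M. and Vershynin, R. (2015), ``Small ball probabilities for linear images of high-dimensional distributions,'' {\it International Mathematics Research Notices}, 2015, 9594--9617.
\item Yauck, M. (2022), ``On the estimation of peer effects for sampled networks,'' arXiv:2208.09102.
\item Zhou, J., Tu, Y., Chen, Y. and Wang, H. (2017), ``Estimating spatial autocorrelation with sampled network data,'' {\it Journal of Business \& Economic Statistics}, 35, 130--138.
\end{list}}

\newpage
\begin{center}{\bf\large APPENDIX}\\[1ex]{\bf\large Appendix A: Technical Proofs}\end{center}
\setcounter{equation}{0}
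\renewcommand\theequation{A.\arabic{equation}}

Constants $c,C>0$ depend only on the fixed quantities named in the statement being proved. Outside Appendix A.3, $\xi=O_p(\zeta)$ means that for each $\alpha$ there is such a constant with $P(|\xi|>C\zeta)\le\alpha$. The bound $\zeta$ may depend on the walk. Put
\[
R=(I-\rho W)^{-1}=\sum_{k\ge0}\rho^kW^k,\qquad x=WY,\qquad\eta=\sqrt n+\Theta_n .
\]
The absolute row sums of $R$ are at most $(1-\bar\rho)^{-1}$. By Minkowski's inequality, the entries of $Y=R\eps$, $x$ and $W^k\eps$ have uniformly bounded fourth moments, and bounded eighth moments if the errors do. For vectors $f,g$ and $k\ge0$, write
\[
\ip fg_k=\sum_{t=1}^nf(X_t)g(X_{t+k}).
\]

\asection{Appendix A.1: Some Useful Lemmas}

\begin{lemma}\label{L1}
(a) Let $T_a\ge0$ be finitely many random variables and $t_a\ge0$ constants with $P(T_a<t_a)\le p$. Then $P(\sum_aT_a<\sum_at_a/2)\le2p$.

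(b) Assume \eqref{sar} and (A1). If $h\in\mR^N$ has nonempty support $\mA$, then for all $\delta>0$,
\[
P\big(|h^\top Y|\le\delta\|h\|_1|\mA|^{-1/2}\big)\le C\delta .
\]
In particular, $P(x_i^2\le\delta^2/d_i)\le C\delta$.
\end{lemma}

\noindent{\sc Proof.} For (a), apply Markov's inequality to $\sum_at_aI(T_a<t_a)$.

For (b), write $h^\top Y=b^\top\eps$ with $b=R^\top h$. For $k,l\in\mA$, let $F_{kl}=\sum_{u\ge1}\rho^uf_u(k,l)$, where $f_u(k,l)$ is the probability that a walk from $k$ first returns to $\mA$ after $u$ steps and does so at $l$. Splitting paths at the first return gives $R_{\mA\mA}=I+FR_{\mA\mA}$. Hence $R_{\mA\mA}=(I-F)^{-1}$ and $h_\mA^\top=b_\mA^\top(I-F)$. The absolute row sums of $I-F$ are at most $2$, so
\[
\|h\|_1\le2\|b_\mA\|_1\le2|\mA|^{1/2}\|b\|_2 .
\]
If independent variables have densities bounded by $\kappa$, every linear combination with unit Euclidean coefficient vector has density bounded by $\sqrt2\kappa$ (Rudelson and Vershynin, 2015, Theorem 1.2). Apply this to $b^\top\eps/\|b\|_2$. For the last claim, let $h$ be the $i$th row of $W$. \hfill$\square$

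\begin{lemma}\label{L2}
Assume (A2) and (A3). Let the pair of random vectors $(f,g)$ be independent of the walk, with $Ef_i^4\le1$ and $Eg_i^4\le1$ for all $i$. For every $k\ge0$,
\begin{align*}
E\big|\ip fg_{k+1}-\ip f{Wg}_k\big|&\le\sqrt n,\\
E\big|\ip fg_{k+1}-\ip{Wf}g_k\big|&\le\sqrt n+\sqrt2\,\Theta_n+2 .
\end{align*}
\end{lemma}

\noindent{\sc Proof.} Given $(f,g)$, the terms $f(X_t)\{g(X_{t+k+1})-(Wg)(X_{t+k})\}$ are martingale differences. Each has second moment at most $E\{f(X_t)^2g(X_{t+k+1})^2\}\le1$. This proves the first bound.

For the second, let $B_t(i,j)=P(X_t=j\mid X_{t+1}=i)$. Compare the law of $(X_t,X_{t+1})$ with the stationary law, which gives $(j,i)$ the mass $\pi_jw_{ji}=\pi_iw_{ij}$. Conditioning on the first coordinate shows that the divergence equals $K_t$. Conditioning on the second then gives
\begin{equation}\label{entropy}
K_t=K_{t+1}+E\,{\rm KL}\big(B_t(X_{t+1},\cdot)\,\big\|\,W(X_{t+1},\cdot)\big).
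\end{equation}

By the Markov property, $\{f(X_t)-(B_tf)(X_{t+1})\}g(X_{t+k+1})$ has mean zero given $f,g$ and $(X_s)_{s>t}$. These terms are therefore orthogonal, with second moments at most one. Their sum has $L^1$ norm at most $\sqrt n$.

Next, condition on the walk and use $E|f_jg_l|\le1$. Pinsker's inequality, Jensen's inequality and \eqref{entropy} give
\begin{align*}
E\big|\{(B_t-W)f\}(X_{t+1})\,g(X_{t+k+1})\big|
&\le E\|B_t(X_{t+1},\cdot)-W(X_{t+1},\cdot)\|_1\\
&\le\{2(K_t-K_{t+1})\}^{1/2}.
\end{align*}
These bounds sum to $\sqrt2\,\Theta_n$. Finally, $\sum_{t=1}^n(Wf)(X_{t+1})g(X_{t+k+1})$ differs from $\ip{Wf}g_k$ by two terms, each of $L^1$ norm at most one. \hfill$\square$

\medskip
The next lemma is of a standard type; compare Aldous and Fill (2002, Chapter 6).

\begin{lemma}\label{L3}
Assume (A2) and (A3), and put $M_n=\max_ig_n(i)/d_i$. Then
\[
EQ_n\le n+4nM_n,\qquad M_n\le C(1+\sqrt n/d_{\min}+n/m).
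\]
On a $\lambda$-expander, $M_n\le(1-\lambda)^{-1}+n/(2m)$.
\end{lemma}

\noindent{\sc Proof.} From any start, the expected number of visits to $i$ in $n$ consecutive times is at most $g_n(i)$. After an edge is crossed, the expected number of later crossings in each direction is thus at most $M_n$. This gives the first bound. The last follows from the spectral bound $(W^u)_{ii}\le\pi_i+\lambda^u$.

For the second bound, fix $i$ and put $s=1-1/(2n)$. Let $f_j=d_i^{-1}\sum_{u\ge0}s^u(W^u)_{ji}$, so that $g_n(i)/d_i\le2f_i$. Reversibility gives $\sum_jd_jf_j=2n$. Also $f_j-s(Wf)_j=I(j=i)/d_i$. Multiplying by $d_jf_j$ and summing yields
\[
(1-s)\sum_jd_jf_j^2+s\sum_{{\rm edges}\ \{j,k\}}(f_j-f_k)^2=f_i .
\]
Let $\mA=\{j:f_j>f_i/2\}$. Then $\sum_{j\in\mA}d_j\le4n/f_i$. If $\mA$ contains every node, then $f_i\le2n/m$.

Otherwise take a shortest path from $i$ to the complement of $\mA$, and let $\ell$ be its length. Its first $\ell-1$ nodes have all their neighbors in $\mA$, and no node is adjacent to more than three of them. Hence $(\ell-1)d_{\min}\le3|\mA|\le12n/(f_id_{\min})$. The Cauchy--Schwarz inequality along the path gives $(f_i/2)^2\le2\ell f_i$. Therefore
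\[
f_i\le8\ell\le8+\frac{96n}{f_id_{\min}^2},
\]
which implies $f_i\le8+10\sqrt n/d_{\min}$. \hfill$\square$

\asection{Appendix A.2: Proofs of Theorem \ref{T1} and Corollary \ref{C1}}

{\sc Step 1: the value at $\rho$.} Write $\approx$ for equality up to a term of $L^1$ norm at most $C\eta$, and put $S=\ip xx_0$. Lemma \ref{L2} gives
\begin{equation}\label{three}
n\wh\gamma_2\approx\ip xY_1\approx\ip Yx_1\approx S,\qquad n\wh\gamma_3\approx\ip xx_1 .
\end{equation}
Since $\eps=Y-\rho x$, it follows that $nq(\rho)\approx\ip\eps\eps_1$. Let $L_{\{i,j\}}$ count the crossings of edge $\{i,j\}$ in the first $n$ steps. Then $\ip\eps\eps_1=\sum L_{\{i,j\}}\eps_i\eps_j$ and $Q_n=\sum L_{\{i,j\}}^2$. The products $\eps_i\eps_j$ for distinct edges are orthogonal. Conditioning on the walk, we obtain
\begin{equation}\label{value}
nq(\rho)=O_p(Q_n^{1/2}+\eta).
\end{equation}

{\sc Step 2: the slope.} We have
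\begin{equation}\label{diff}
q(r)-q(\rho)=(\rho-r)\{2\wh\gamma_2-(r+\rho)\wh\gamma_3\}.
\end{equation}
Also $|\ip xx_1|\le S+x(X_{n+1})^2/2$, and $|r+\rho|\le1+\bar\rho$ for $|r|\le1$. By \eqref{three}, there is a variable $\xi\ge0$ with $E\xi\le C\eta$ such that, for all $r\in[-1,1]$,
\[
n\{2\wh\gamma_2-(r+\rho)\wh\gamma_3\}\ge(1-\bar\rho)S-\xi .
\]
Given the walk, apply Lemma \ref{L1} to the terms $x(X_t)^2$. It gives $S\ge\delta^2H_n/2$ with probability at least $1-C\delta$.

{\sc Step 3: conclusion.} Since $|r-\rho|\le2$, Step 2 implies
\[
(1-\bar\rho)S|r-\rho|\le n|q(r)|+n|q(\rho)|+2\xi .
\]
Use \eqref{value} and $Q_n\ge n$, and choose $\delta$ small in terms of $\alpha$. With probability at least $1-\alpha$,
\begin{equation}\label{key}
H_n|r-\rho|\le C\{n|q(r)|+Q_n^{1/2}+\Theta_n\}\quad\text{for all }r\in[-1,1].
\end{equation}
Theorem \ref{T1} follows from \eqref{value}, \eqref{key} and $|q(\wh\rho)|\le|q(\rho)|$. \hfill$\square$

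\medskip
\noindent{\sc Proof of Corollary \ref{C1}.} Combine Theorem \ref{T1}, Lemma \ref{L3}, \eqref{theta} and $H_n\ge n/d_{\max}$ to get
\[
|\wh\rho-\rho|=O_p\Big(d_{\max}\big[\{(1+K_1)/n\}^{1/2}+(d_{\min}^2n)^{-1/4}+m^{-1/2}\big]\Big).
\]
This proves (a). In (b) we may assume $n\ge d^2$, because the error is at most $2$. Under either hypothesis on the seed, the first term is then at most a constant times the second.

For (c), the spectral decomposition and $\min_j\pi_j\ge N^{-2}$ give
\begin{equation}\label{mix}
\max_j|P(X_t=j)/\pi_j-1|\le N^2\lambda^{t-1}.
\end{equation}
Let $T=\lceil2\log N/(1-\lambda)\rceil$, or $T=0$ if $X_1\sim\pi$. For $t>T$, the law of $X_t$ is at most $2\pi$ and $K_t\le\lambda^{t-1-T}$. Thus $\Theta_n\le(TK_1)^{1/2}+C\le C\sqrt n$. Lemma \ref{L3} gives $Q_n=O_p(n+n^2/m)$.

It remains to bound $H_n$ from below. We may assume that $n/\bar d$ exceeds a large constant, since otherwise (c) is trivial. Then $T\le n/2$, because $T\le C\sqrt n$. Under stationarity, $\sum_{t=T+1}^nd_{X_t}^{-1}$ has mean $(n-T)/\bar d$ and variance at most $Cn\sum_i\pi_id_i^{-2}\le Cn/\bar d$. Chebyshev's inequality and the bound $2\pi$ on the law of $X_{T+1}$ give $P\{H_n<n/(4\bar d)\}\le C\bar d/n$. Part (c) now follows from Theorem \ref{T1} and $m=N\bar d/2$. \hfill$\square$

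\asection{Appendix A.3: Proof of Theorem \ref{T2}}

{\sc Step 1: reduction to a stationary walk.} By \eqref{mix}, the walk can be coupled with a stationary one, independently of $\eps$, so that they agree after time $C(\log N+\log n)=o(\sqrt n)$ with probability tending to one. This changes each $\wh\gamma_k$, and each block version of it, by $o_p(n^{-1/2})$. Such changes do not affect the expansions below, so we derive them for the stationary walk.

Given $Y$, a sum of $n$ successive values of a function $\varphi$ of four consecutive nodes has variance at most $CnE(\varphi^2\mid Y)$, by the spectral gap. Hence
\begin{equation}\label{gam}
\wh\gamma_k=\gamma_k+O_p(n^{-1/2}),\qquad\gamma_k=\sum_i\pi_iY_i(W^kY)_i .
\end{equation}
Reversibility gives $\gamma_2=\sum_i\pi_ix_i^2$ and $|\gamma_3|=|\sum_i\pi_ix_i(Wx)_i|\le\gamma_2$. Since $\sum_i\pi_i/d_i=1/\bar d$, Lemma \ref{L1} gives $1/\gamma_2=O_p(\bar d)$. In particular $n^{-1/2}=o_p(\gamma_2)$.

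{\sc Step 2: martingale approximation.} Let $u(k,i,j,l)=(Y_i-\rho Y_k)(Y_j-\rho Y_l)$. Its stationary mean given $Y$ is
\[
\bar u=\frac1m\sum_{{\rm edges}\ \{i,j\}}\eps_i\eps_j=O_p(m^{-1/2})=o_p(n^{-1/2}).
\]
Let $\|\cdot\|$ be the $L^4$ norm given $Y$. The eighth moments give $\|u\|=O_p(1)$. Let $\mathcal F_t$ be generated by $Y,X_1,\dots,X_t$. Following the usual Poisson equation construction, define
\[
U_t=u(X_{t-3},\dots,X_t)-\bar u,\qquad G_t=\sum_{s>t}E(U_s\mid\mathcal F_t),\qquad D_t=U_t+G_t-G_{t-1}.
\]
The operator $W^j-\mathbf 1\pi^\top$ has norm at most $\lambda^j$ on $L^2(\pi)$ and at most $2$ on $L^\infty$. By interpolation its norm on $L^4(\pi)$ is at most $(2\lambda^j)^{1/2}$. So the series converges and $\|G_t\|+\|D_t\|\le C\|u\|$. Given $Y$, the variable $G_t$ is a function of $(X_{t-2},X_{t-1},X_t)$, and the $D_t$ are stationary martingale differences. Telescoping gives
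\begin{equation}\label{mart}
q(\rho)=\frac1n\sum_{t=4}^{n+3}D_t+o_p(n^{-1/2}).
\end{equation}
Put $v=E(D_t^2\mid Y)$, which is $O_p(1)$.

{\sc Step 3: $1/v=O_p(1)$.} First let $\rho=0$, and put $\psi_i=\eps_i(W\eps)_i-\bar u$. By reversibility, the lag-$j$ covariance of $U_t$ given $Y$ is $\sum_i\pi_i\psi_i(W^{j-1}\psi)_i$ for $j\ge1$. The sum over $j$ is nonnegative, since $(I-W)^{-1}$ is positive on centered functions in $L^2(\pi)$. As $v$ is the long-run variance of $U_t$,
\[
v\ge\frac1m\sum_{{\rm edges}\ \{i,j\}}\eps_i^2\eps_j^2-\bar u^2 .
\]
The claim follows from the bounded densities and Lemma \ref{L1}(a).

Now let $\rho\ne0$. Condition on $Y$ and $(X_{t-2},X_{t-1})=(i,j)$. Then $k=X_{t-3}$ and $l=X_t$ are independent uniform neighbors of $i$ and $j$. Moreover, $D_t$ equals $\rho^2(Y_k-x_i)(Y_l-x_j)$ plus a function of $k$ plus a function of $l$. The first term is orthogonal to the others, so
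\[
v\ge\frac{\rho^4}m\sum_{{\rm edges}\ \{i,j\}}s_is_j,\qquad
s_i=\frac1{2d_i^2}\sum_{k,k'}a_{ik}a_{ik'}(Y_k-Y_{k'})^2 .
\]
Let $\omega$ be the fraction of edges whose endpoints both have degree at least two. No edge joins two nodes of degree one. The vector equal to $-1$ on such nodes and $1$ elsewhere therefore has Rayleigh quotient $2\omega-1$ for $W$ in $L^2(\pi)$. Hence $\omega\ge(1-\lambda)/2$.

Expand the products $s_is_j$. The terms $(Y_k-Y_{k'})^2(Y_l-Y_{l'})^2$ with $k\ne k'$ and $l\ne l'$ have total weight at least $\rho^4\omega/16$. By Lemma \ref{L1}(b), each is at least $\delta^4$ with probability at least $1-C\delta$. Lemma \ref{L1}(a) proves the claim.

{\sc Step 4: the limit.} A martingale difference array $(\xi_t)$ with $\sum_tE\xi_t^4\to0$ and $\sum_t\xi_t^2\to_p1$ has an asymptotically standard normal sum (McLeish, 1974). The event $\{v>0,\ \|u\|^4\le\sqrt n\,v^2\}$ depends only on $Y$ and has probability tending to one. On this event, $\sum_tE(D_t^4\mid Y)/(nv)^2\le Cn^{-1/2}$. Also, each block average of $D_t^2/v$ has conditional mean one and conditional variance at most $Cn^{-1/2}$. Multiply the array by the indicator of the event and use the Cram\'er--Wold device. The $B$ block sums of $D_t/(nv/B)^{1/2}$ then converge jointly to independent standard normal variables $\zeta_1,\dots,\zeta_B$.

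By \eqref{gam}, the factor in braces in \eqref{diff} is at least $\{1-\bar\rho-o_p(1)\}\gamma_2$, uniformly in $|r|\le1$. Since $q(\rho)=o_p(\gamma_2)$, we have $q(1)<0<q(-1)$, and hence $q(\wh\rho)=0$, with probability tending to one. Then \eqref{diff} gives first $\wh\rho\to_p\rho$, and next
\[
\wh\rho-\rho=\frac{q(\rho)}{2(\gamma_2-\rho\gamma_3)}\{1+o_p(1)\}.
\]
Set $\tau=v^{1/2}/\{2(\gamma_2-\rho\gamma_3)\}$, which is $O_p(\bar d)$. The same expansions hold on each block. By \eqref{mart}, jointly,
\[
(n/B)^{1/2}(\wh\rho_b-\rho)/\tau\to_d\zeta_b,\qquad
\sqrt n(\wh\rho-\rho)/\tau\to_dB^{-1/2}\sum_b\zeta_b .
\]
Both limits in the theorem follow.

Finally, an intercept adds a constant to $Y$, which centering removes. We may thus take it to be zero. The mean of the $Z_t$ over any block is $\pi^\top Y+O_p(n^{-1/2})$, and $\pi^\top Y=\pi^\top\eps/(1-\rho)=O_p(\|\pi\|_2)$. Centering therefore changes each autocovariance by $O_p(\pi^\top\pi+n^{-1})=o_p(n^{-1/2})$, which leaves \eqref{gam} and \eqref{mart} intact. \hfill$\square$

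\asection{Appendix A.4: Proof of Theorem \ref{T3}}

Put $\zeta=P_n^{1/2}+\Theta_n$ and $Y^\circ=R\eps$. Let $q^\circ$ be the quadratic \eqref{quad} computed from $Y^\circ$. The residual vector $e=Y-rWY-Vb_1-WVb_2$ splits as $e=e^\circ+\mu$, where
\begin{align*}
e^\circ&=Y^\circ-rWY^\circ,\\
\mu&=(\rho-r)WR(V\beta_1+WV\beta_2)+V(\beta_1-b_1)+WV(\beta_2-b_2).
\end{align*}
Uniformly in $\theta$, we can write $e^\circ=\sum_{k\ge0}c_kW^k\eps$ and $\mu=\sum_{j\ge0}W^jVh_j$, with $|c_k|\le C\bar\rho^{\,k}$ and $\|h_j\|_\infty\le C\bar\rho^{\,j}$. We apply Lemma \ref{L2} to the vectors $W^k\eps$ and the columns of $W^jV$. Each remainder below is bounded by a sum of the resulting errors with summable weights that do not depend on $\theta$. All the bounds are therefore uniform in $\theta$.

{\sc Step 1: the criterion.} Let $f=Y-Vb_1$ and $g=rY+Vb_2$. Then $e=f-Wg$ and $e_t^\pm=f(X_t)-g(X_{t\pm1})$. Up to end terms, the first sum in $\Phi$ is
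\[
\ip ff_1-\ip fg_2-\ip gf_2+\ip gg_3=\ip ee_1+O_p(\eta).
\]
The $j$th vector in $\Phi$ is $\ip Vf_j-\ip Vg_{j+1}$. After $j+1$ uses of Lemma \ref{L2}, it becomes $\ip{W^jV}e_0$. The terms with $j>J$ in the next display total $O_p(n\bar\rho^{\,J})=O_p(1)$. Hence
\begin{equation}\label{crit}
\Phi(\theta)=|\ip ee_1|+\sum_{j\ge0}\bar\rho^{\,j}\|\ip{W^jV}e_0\|_1+O_p(\eta).
\end{equation}

{\sc Step 2: cross terms.} By $2k$ uses of Lemma \ref{L2}, the vector $\ip{W^jV}{W^k\eps}_0$ differs from $\ip{W^{j+k}V}\eps_0$ by at most $Ck\eta$ in $L^1$. The entries of $W^{j+k}V$ are bounded by $\kappa$. Given the walk, the latter vector thus has $L^2$ norm at most $CP_n^{1/2}$. It follows that
\begin{equation}\label{cross}
\sum_{j,k\ge0}\bar\rho^{\,j+k}\|\ip{W^jV}{W^k\eps}_0\|_1=O_p(\zeta).
\end{equation}
So $\ip\mu{e^\circ}_0$ and $\ip{W\mu}{e^\circ}_0$ are $O_p(\zeta)$. By Lemma \ref{L2}, so are $\ip\mu{e^\circ}_1$ and $\ip{e^\circ}\mu_1$.

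{\sc Step 3: the minimizer.} At the true parameter $e=\eps$. There $\Phi=O_p(\zeta)$, by \eqref{crit}, \eqref{cross} and $\ip\eps\eps_1=O_p(Q_n^{1/2})$. Thus $\Phi=O_p(\zeta)$ at the minimizer too. At the minimizer, \eqref{crit} gives $\ip ee_1=O_p(\zeta)$ and $\ip\mu e_0=O_p(\zeta)$. Since the entries of $\mu$ are bounded,
\[
|\ip\mu\mu_1|\le\ip\mu\mu_0+C=\ip\mu e_0-\ip\mu{e^\circ}_0+C=O_p(\zeta).
\]
Expanding $\ip ee_1$ now shows that $\ip{e^\circ}{e^\circ}_1=O_p(\zeta)$. By \eqref{three} applied to $Y^\circ$, this means $nq^\circ(\wh\rho_V)=O_p(\zeta)$. The theorem follows from \eqref{key} applied to $Y^\circ$. \hfill$\square$

\asection{Appendix A.5: Proof of Theorem \ref{T4}}

{\sc Part (a).} Put $a=\bar\rho/2$. Consider first the infinite binary tree in which every node follows its two children. Take $\rho=2a$ and standard normal errors, so that each response has variance $(1-2a^2)^{-1}$. Along any directed path,
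\[
Z_t=aZ_{t+1}+\xi_t,
\]
where $\xi_t$ is the error at $X_t$ plus $a$ times the response of the other child. The $\xi_t$ depend on disjoint sets of errors. They are thus independent $N(0,s^2)$ variables, with $s^2=(1-a^2)/(1-2a^2)\in[1,3/2]$. The infinite directed path with $\rho=a$ and error variance $s^2$ produces a sequence with exactly the same law.

To make both networks finite, replace the path by a long directed cycle. Connected $4$-regular graphs of arbitrarily large girth exist (Erd\H{o}s and Sachs, 1963). Replace the tree by such a graph, oriented along an Euler tour. Both networks are strongly connected.

Truncating the series for $R$ after $k$ terms changes each response by at most $C\bar\rho^{\,k}$ in $L^2$. Once the girth exceeds $2(n+3+k)$, the truncated responses along the walk have the same law as on the corresponding infinite network. As the girths grow, the covariance matrices of $(Z_1,\dots,Z_{n+3})$ given the walk therefore converge, uniformly over walks, to one positive definite limit. For large girths the two laws of the data are within total variation distance $1/3$. Their parameters differ by $\bar\rho/2$. So the two probabilities of an error of at least $\bar\rho/4$ sum to at least $2/3$.

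{\sc Part (b).} Let $L_{ij}=\#\{t\le n:X_t=i,\ X_{t+1}=j\}$, and let $b=-\wt q\,'(\rho)$. Given the walk and $\eps$, the $Z_t'$ are independent with means $x(X_t)$. The summands of $\wt q$ and of its derivative are then $1$-dependent. Hence
\[
n\wt q(\rho)=\eps^\top L\eps+O_p(\sqrt n),\qquad nb=\eps^\top(L+L^\top)WR\,\eps+O_p(\sqrt n).
\]
Let $\ell_i$ count the visits to $i$ up to time $n+1$, so that $P_n=\sum_i\ell_i^2$. The $i$th rows of $L$ and of $(L+L^\top)WR$ have absolute sums at most $C\ell_i$. Both matrices thus have squared Frobenius norm at most $CP_n$. Given the walk, both quadratic forms have variance at most $CP_n$.

The first form has mean zero. For the second, $\rho\ge0$ gives $WR\ge W$ entrywise, and the bounded densities give $E\eps_i^2\ge c$. Its conditional mean is therefore at least $c\sum_{i,j}L_{ij}w_{ij}=cH_n$. With probability at least $1-\alpha$,
\[
n|\wt q(\rho)|\le CP_n^{1/2},\qquad nb\ge cH_n-CP_n^{1/2}.
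\]
If $cH_n<2CP_n^{1/2}$, the claimed bound is trivial. Otherwise $nb\ge cH_n/2>0$, so $\rho$ lies in the set over which $|\wt q|$ is minimized. Let $r$ be the minimizer. The derivative of $\wt q$ is affine, equals $-b$ at $\rho$ and is nonpositive at $r$. Hence
\[
b|r-\rho|/2\le|\wt q(r)-\wt q(\rho)|\le2|\wt q(\rho)| .
\]
Truncation to $[-1,1]$ cannot increase the error, and the bound follows. \hfill$\square$

\asection{Appendix A.6: Proof of Theorem \ref{T5}}

Let $\delta\le\bar\rho/2$, and choose $\rho_1\in[-\bar\rho,\bar\rho]$ with $|\rho_1-\rho_0|=2\delta$. By Pinsker's inequality, $\delta$ is unavoidable if the divergence KL between the two laws of the oracle's data is at most $2/9$.

On a regular network $W$ is symmetric. So $Y$ has covariance $(I-\rho W)^{-2}$, whose eigenvalues lie in $[1/4,(1-\bar\rho)^{-2}]$, as do those of its principal submatrices. The divergence between two centered normal laws with such covariances is at most $C$ times the squared Frobenius distance between them. Let $\mS$ be the set of visited nodes. The law of the walk does not depend on $\rho$, so
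\begin{equation}\label{kl}
{\rm KL}\le CE\sum_{i,j\in\mS}\Psi_{ij}^2,\qquad\Psi=\sum_{k\ge1}(k+1)(\rho_1^k-\rho_0^k)W^k .
\end{equation}
The $k$th coefficient is at most $\delta c_k$ in absolute value, where $c_k=2k(k+1)\bar\rho^{\,k-1}$ is summable. For $k\ge1$, the entries of $W^k$ are at most $1/d$. Thus $|\Psi_{ij}|\le C\delta/d$ and $\sum_j|\Psi_{ij}|\le C\delta$, which gives ${\rm KL}\le C\delta^2E|\mS|/d$. We conclude that
\begin{equation}\label{range}
c\min\{1,(d/E|\mS|)^{1/2}\}\quad\text{is unavoidable.}
\end{equation}

{\sc Part (a).} Split the nodes into groups of size $d+1$ and one last group of size between $d+1$ and $2d+1$. Every group size $s$ has $sd$ even. On each group take the $d$-regular circulant graph with steps $\pm1,\dots,\pm\lfloor d/2\rfloor$, together with $s/2$ if $d$ is odd. Delete one edge of step $1$, and call its endpoints the entrance and the exit. Arrange the groups in a ring, and join each exit to the next entrance. The result is connected and $d$-regular.

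Within a group, a shortest path from entrance to exit has at most $3s/(d-1)\le15$ nodes, since no node is adjacent to more than three of them. Unroll the ring into a two-sided infinite chain of groups, and lift the walk. Let $\phi$ be the electrical potential of a unit current flowing along the chain, with unit resistances. It is harmonic, so $\phi(X_t)$ is a martingale. It changes by one, always in the same direction, across each joining edge. Inside a group it lies between its entrance and exit values.

The squared increments of $\phi$ over the edges of one group and one joining edge sum to their effective resistance, which is at most $16$. These edges number at least $d^2/2$. With a uniform seed, each step crosses a uniform edge of the ring, so $E\{\phi(X_{t+1})-\phi(X_t)\}^2\le32/d^2$. Doob's inequality gives
\[
E\max_{t\le n+3}|\phi(X_t)-\phi(X_1)|\le C\sqrt n/d .
\]
The number of groups visited is at most one plus twice this maximum. Hence $E|\mS|\le\min\{N,C(d+\sqrt n)\}$. This is an average over seeds, so some fixed seed satisfies it as well. Now apply \eqref{range}.

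{\sc Part (b).} We have $W_{ii}=0$ and $(W^2)_{ii}=1/d$. The spectral decomposition gives $(W^u)_{ii}\le N^{-1}+\lambda^{u-2}/d$ for $u\ge2$. By the symmetry of $W$, for $u\ge0$,
\[
E\big(\Psi_{X_tX_{t+u}}^2\mid X_t=i\big)\le\frac{C\delta^2}d\sum_{k\ge1}c_k(W^{k+u})_{ii}.
\]
Sum over $t\le n+3$ and $0\le u\le n+2$. By \eqref{kl} and $n\le N/d$,
\[
{\rm KL}\le C\delta^2\Big(\frac n{d^2}+\frac{n^2}{Nd}\Big)\le\frac{C\delta^2n}{d^2}.
\]
This is at most $2/9$ for $\delta=c\min\{1,d/\sqrt n\}$.

{\sc Part (c).} Continue the walk to time $2(n+3)$. Each node of $\mS$ receives on average at least $g_n$ visits during the $n$ times that begin with its first visit. Hence $g_nE|\mS|\le2(n+3)$, and \eqref{range} completes the proof. \hfill$\square$

\end{document}
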